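\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Provably Tight Reachability Analysis for Trajectory Tracking on Lie Groups under Small Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tube certifies a planned trajectory by enclosing all tracking errors that bounded disturbances can produce. Huang et al.\ recently proved that a zonotope tube for group-affine systems is sound. We construct a sound tube for the same closed loops, and for dynamic inversion on any matrix Lie group, and we also prove that it is tight. Fix the horizon, and let the size $\eps$ of the disturbance box and the initial zonotope be sufficiently small. Up to a term $O(h\eps)$ from the time step $h$, three guarantees hold. After one refinement pass, the mean width of the tube exceeds that of the reachable set by $O(\eps^4)$. With further passes, the bound on the norm of the error, which on $SO(3)$ is the attitude error angle, converges geometrically to the true worst case. The bound on the support function converges geometrically in all but a fraction $O(\eps)$ of the directions. None of these results assumes controllability or a regular switching structure. In contrast, there are closed loops on $SO(3)$ where the earlier attitude bound has an excess of order $\eps^2$ for every time step, and others where the mean width of every enclosing zonotope or ellipsoid has such an excess. For position bounds, we prove an order above two under a condition on the linear response.
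\end{abstract}

\section{Introduction}

A vehicle can be cleared to follow a reference if a tube around the reference is free of obstacles. Soundness of the tube makes this decision safe. When the tube meets an obstacle, however, soundness does not tell whether the hazard is real or an artifact of the computation. That question calls for a bound on the gap between the tube and the reachable set.

For group-affine systems~\cite{barrau} under dynamic inversion~\cite{lin}, the tracking error obeys a linear equation, apart from a state-dependent matrix in front of the disturbance. Huang, Xie, Zhang, Zeng and Alanwar~\cite{huang} exploit this form on $SO(3)$, $SE(2)$ and $SE_q(3)$. Their main theorem states that a zonotope tube contains the error at all times up to the horizon that their algorithm reaches. They assess tightness by experiments. Their algorithm encloses the product of error and disturbance in a box, as if it were a second, independent disturbance. If $\eps$ is the size of the uncertainty, this can cost an excess of order $\eps^2$, which a smaller time step does not remove.

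We keep the dependence between the two terms. After discretization in time, the reachable set is the image of a cube of high dimension under a smooth map. Given a direction, we fix each coordinate of the cube whose worst-case sign is certain, linearize on the remaining face, and repeat. There is no branching. The difficulty lies in the analysis, because a disturbance channel may have almost no first-order effect on the chosen direction over a long time, and its sign then stays undecided.

Two geometric facts limit the damage. First, undecided coordinates move the error sideways, almost orthogonally to the direction. Near a farthest point of the reachable set there is little room to move sideways, so the weight of these coordinates must shrink in every pass. Second, the leading interaction of two coordinates comes from a Lie bracket and is bounded by the sine of the angle between their generators. The probability that a random direction leaves both undecided is bounded by $\eps^2$ divided by the same sine, up to constants. The two sines cancel, which gives fourth order in the mean.

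\subsection{Related Work}

Before the zonotopes of~\cite{huang}, errors on Lie groups were enclosed in invariant ellipsoids~\cite{lin} and in intervals~\cite{hc24}. For general systems, conservative linearization~\cite{althoff} adds the nonlinear terms to the input of a zonotope method~\cite{girard}. Support functions~\cite{leguernic} and adjoint embeddings~\cite{hc25} describe sets by half-spaces, as we do. The methods of~\cite{zivanovic} raise the order in the time step, whereas our orders refer to $\eps$. Polynomial zonotopes~\cite{kochdumper} keep dependencies, but reading a bound from them is a range estimation problem. Range bounds of high order are available in few variables~\cite{zhang}. In many variables, accuracy $c\eps^2$ with small $c$ is NP-hard~\cite{kreinovich}. Our number of variables grows without bound as $h\to0$.

Some methods converge without a smallness assumption. Hamilton--Jacobi methods~\cite{mitchell} use a grid of the state space. Lew, Bonalli and Pavone~\cite{lew} characterize convex hulls of reachable sets by extremal trajectories when the disturbance set is smooth with positive curvature and the disturbance matrix is invertible. They treat boxes by approximation and obtain outer bounds from a cover of the sphere of initial costates. We treat boxes directly and certify each direction separately, but our tightness results need small uncertainty.

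The ingredients of our algorithm are classical. Fixing a coordinate whose derivative has a known sign is the monotonicity test of interval optimization~\cite{hansen}, and repeated domain reduction is used to bound Taylor models~\cite{makino}. Sensitivities of constant sign give tight reachable intervals~\cite{meyer}. Choosing the input by the sign of a costate goes back to~\cite{krylov}, and costate-based trajectories supply lower bounds in~\cite{huang}. Growth estimates for bang-bang inputs commonly assume simple zeros of the switching functions~\cite{felgenhauer}. Supporting balls have been used to enclose images of strongly convex sets~\cite{weber}, a class that excludes boxes. To our knowledge, the two mechanisms described above are new.

\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:main} adds tightness to the soundness theorem of~\cite{huang}. For small time steps, our tube is sound on every horizon that~\cite{huang} certifies. For a fixed horizon and small $\eps$, and up to $O(h\eps)$, it has fourth-order mean width error, and it converges geometrically for the norm of the error and in most directions.
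\item For small $\eps$, orders above two also hold for parts of the error, such as the position, if each uncertainty is visible in that part. For the whole error, they hold uniformly in the horizon if the linear part is contracting.
\item Examples show that neither the algorithm of~\cite{huang} nor any centrally symmetric set gives all of these guarantees. In growing dimension, an order above two in every direction is NP-hard to achieve.
\end{itemize}

\section{Preliminaries and Problem Formulation}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and the induced norm, $\Ball(z,r)$ for a closed ball, $\oplus$ for the Minkowski sum, and $a_+=\max\{a,0\}$. A direction is a unit vector $\ell$. The symbols $\Pr$ and $\mathbb E$ refer to a uniformly distributed direction. The mean of $|\ell_1|$ over the directions of $\R^d$ is $c_d$, so $c_1=1$, $c_2=2/\pi$ and $c_3=1/2$. Computations are in exact real arithmetic and may evaluate matrix exponentials and the coefficients of the model.

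\subsection{Preliminaries}

For a matrix Lie group of dimension $n\ge2$, the map $x\mapsto x^\wedge$ identifies $\R^n$ with the Lie algebra, $\Exp(x)=\exp(x^\wedge)$, and $x^\curlywedge$ is the matrix of the bracket with $x$. Near zero, the inverse right Jacobian is~\cite{barfoot}
\begin{equation}\label{eq:series}
J_r^{-1}(x)=I+\tfrac12x^\curlywedge+\sum_{i\ge1}\frac{\mathrm B_{2i}}{(2i)!}(x^\curlywedge)^{2i},
\end{equation}
where $\mathrm B_{2i}$ are the Bernoulli numbers. Let $\mathcal D$ be an open neighborhood of $0$ on which $\Exp$ is injective and $J_r$ is invertible. For the closed loops of~\cite{huang}, we take the convex set on which the attitude error angle satisfies $\theta<\pi$.

\begin{definition}[Support function and mean width]
The support function of a bounded set $\mathcal A$ is $\rho_{\mathcal A}(\ell)=\sup_{x\in\mathcal A}\ell^\top x$. Its mean width is $2\,\mathbb E\rho_{\mathcal A}(\ell)$.
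\end{definition}

\subsection{Problem Formulation}

We study error equations
\begin{equation}\label{eq:loop}
\dot x=M(t)x+W(x)w,\qquad t\in[0,T],
\end{equation}
where $M$ is bounded and measurable and $W:\mathcal D\to\R^{n\times n_u}$ is $C^2$. The columns $W_j$ and their Jacobians $W_j'$ satisfy
\begin{equation}\label{eq:skew}
W_j(0)\ne0,\qquad W_j'(0)\,W_j(0)=0.
\end{equation}
Both closed loops of~\cite{huang} are of this type.

For a group-affine system with reference $\bar X$, invertible input matrix $B$ and gain $K$, write the state as $X=\bar X\,\Exp(x)$. Dynamic inversion gives $M=A(t)+K$ and $W(x)=J_r^{-1}(x)B$, where $A(t)$ is the matrix of the log-linear error dynamics~\cite{lin,huang}. Then $W_j'(0)W_j(0)=\frac12(Be_j)^\curlywedge Be_j=0$, because the bracket is antisymmetric.

In the hybrid coordinates of~\cite[Proposition~1]{huang}, $x\in\R^9$ has an attitude part $\phi$, and the columns of $W$ are $(J_r^{-1}(\phi)e_j,0,0)$ and $(0,\Exp(\phi)e_j,0)$ for $j=1,2,3$. The former satisfy~\eqref{eq:skew} because $e_j\times e_j=0$. The latter depend only on $\phi$ and have no attitude part, so they satisfy it too.

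The disturbance is measurable with $|w_j|\le\sigma_j$. The initial error lies in a zonotope $\mathcal X_0$ with center $x_c$ and nonzero generators $g^{(1)},\dots,g^{(p_0)}$. The size of the uncertainty is
\[
\eps=\|x_c\|+\sum_i\|g^{(i)}\|+\sum_j\sigma_j .
\]
Let $\mathcal R(t)$ be the reachable set and $\rho_t$ its support function. Put $h=T/N$ and $t_k=kh$. A tube consists of sets $\hat{\mathcal R}_{[k]}$, $0\le k<N$, with $\mathcal R(t)\subseteq\hat{\mathcal R}_{[k]}$ for $t\in[t_k,t_{k+1}]$.

\begin{problem}
Compute a tube for~\eqref{eq:loop}, and bound the amount by which its support values and error norms exceed those of $\mathcal R(t)$.
\end{problem}

\section{Method}

We first represent the reachable set by a map on a cube and bound the second derivatives of that map. We then describe the refinement and prove the main theorem. The last subsection treats parts of the error and long horizons.

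\subsection{Discretized Error Dynamics}

Choose $\bar M\ge\|M(t)\|$ and $\lambda_0\in[-\bar M,\bar M]$ with $x^\top M(t)x\le\lambda_0\|x\|^2$ for all $t,x$. Let $\mathcal E\subset\mathcal D$ be a compact convex neighborhood of $0$. Let $\Gamma_0,\Gamma_1,\Gamma_2>0$ satisfy, for $x\in\mathcal E$,
\[
\|W(x)\|\le\Gamma_0,\qquad \|W'(x)[y]\|\le\Gamma_1\|y\|,\qquad \|W''(x)[y,\tilde y]\|\le\Gamma_2\|y\|\|\tilde y\|.
\]
Let $\bar x_0\le\eps$ bound the norm on $\mathcal X_0$, and define
\begin{align*}
\lambda&=\lambda_0+\Gamma_1\|\sigma\|,&
\bar x&=\max_{0\le t\le T}\Bigl(e^{\lambda_0t}\bar x_0+\Gamma_0\|\sigma\|\int_0^te^{\lambda_0s}ds\Bigr),\\
\Theta&=h\sum_{k<N}e^{\lambda t_k},&
\bar v&=\bar M\bar x+\Gamma_0\|\sigma\|,\\
&&\eta&=h\bar v\bigl(1+2\Theta e^{h\bar M}(\bar M+\Gamma_1\|\sigma\|)\bigr).
\end{align*}
By Gr\"onwall's inequality, $\|x\|\le\bar x$ and $\|\dot x\|\le\bar v$ as long as a solution stays in $\mathcal E$. We use the enclosure condition
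\begin{equation}\label{eq:E}
\text{all solutions exist on $[0,T]$, and }\mathcal R(t)\oplus\Ball(0,\eta)\subseteq\mathcal E\text{ for all }t. \tag{E}
\end{equation}

\begin{lemma}[A priori enclosure]\label{lem:apriori}
Condition~\eqref{eq:E} holds if $\Ball(0,\bar x+\eta)$ lies in the interior of $\mathcal E$. If Algorithm~1 of~\cite{huang} reaches $T$ with some step, then~\eqref{eq:E} holds for a suitable $\mathcal E$ and all sufficiently small $h$.
\end{lemma}

\begin{proof}
In the first case, the bound $\|x\|\le\bar x$ prevents a solution from reaching the boundary of $\mathcal E$. In the second case, Lemma~2 and Theorem~1 of~\cite{huang} place all solutions in finitely many boxes in $\mathcal D$ centered at $0$. Take for $\mathcal E$ a small closed neighborhood of their convex hull, and use $\eta\to0$ as $h\to0$.
\end{proof}

Let $M_l$ be the mean of $M$ on $[t_l,t_{l+1}]$ and $\Psi_l=e^{hM_l}$. Consider the recursion
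\begin{equation}\label{eq:disc}
y_0=x_c+\sum_{i\le p_0}\zeta_ig^{(i)},\qquad
y_{l+1}=\Psi_l\bigl(y_l+hW(y_l)w^l\bigr),\qquad w^l_j=\sigma_j\zeta_{(l,j)} .
\end{equation}
The index set $\mathcal I_k$ consists of the initial indices $1,\dots,p_0$ and the pairs $(l,j)$ with $l<k$ and $\sigma_j>0$. We write $y_k=F_k(\zeta)$ for $\zeta$ in the cube $\mathcal U_k=[-1,1]^{\mathcal I_k}$.

\begin{lemma}[Discretization]\label{lem:disc}
Under~\eqref{eq:E}, every $y_k$ lies in $\mathcal E\cap\Ball(0,\bar x+\eta)$. For $t\in[t_k,t_{k+1}]$, the Hausdorff distance between $\mathcal R(t)$ and $F_k(\mathcal U_k)$ is at most $\eta$.
\end{lemma}

\begin{proof}
Pair a solution $x$ with the sequence~\eqref{eq:disc} that starts at $x(0)$ and uses the means $w^l$ of its disturbance over the steps. Every sequence arises in this way, from a piecewise constant disturbance.

Put $x_l=x(t_l)$. The point $x_l+hM_lx_l+hW(x_l)w^l$ is within $\frac12h^2\bar v(\bar M+\Gamma_1\|\sigma\|)$ of $x_{l+1}$, because $\|x(s)-x_l\|\le(s-t_l)\bar v$. By the exponential series, it is within $h^2\bar Me^{h\bar M}\bar v$ of $\Psi_l(x_l+hW(x_l)w^l)$. The local error is thus at most
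\[
\delta=2h^2\bar ve^{h\bar M}(\bar M+\Gamma_1\|\sigma\|).
\]
On $\mathcal E$, a step of~\eqref{eq:disc} has Lipschitz constant at most $e^{\lambda_0h}(1+h\Gamma_1\|\sigma\|)\le e^{\lambda h}$. Induction gives $\|x_k-y_k\|\le\delta\sum_{l<k}e^{\lambda t_l}\le\eta-h\bar v$, and~\eqref{eq:E} keeps $y_k$ in $\mathcal E$ at each stage. Finally, $\|x(t)-x_k\|\le h\bar v$.
\end{proof}

From now on we assume~\eqref{eq:E}.

\subsection{Bounds on the Nonlinear Terms}

Write $\Psi_{k,l}=\Psi_{k-1}\cdots\Psi_l$. Each index $i$ has a time $\tau_i$, a size $\alpha_i$, and a generator $a_i^k$ of the linearized recursion:
\[
\begin{array}{llll}
i\le p_0:&\tau_i=0,&\alpha_i=\|g^{(i)}\|/\Gamma_0,&a_i^k=\Psi_{k,0}\,g^{(i)},\\[2pt]
i=(l,j):&\tau_i=t_l,&\alpha_i=h\sigma_j,&a_i^k=\alpha_i\Psi_{k,l}W_j(0)\quad(k>l).
\end{array}
\]
We put $a^k_{(l,j)}=0$ for $k\le l$. Fix $k$ and order $\mathcal I_k$ by time, with the initial indices first. For $i\le i'$, the leading interaction is
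\[
Q_{ii'}=Q_{i'i}=\alpha_{i'}\Psi_{k,l}W_j'(0)\,a_i^l\quad\text{if }i'=(l,j),
\]
and $Q_{ii'}=Q_{i'i}=0$ if $i'$ is initial. Define
\begin{align*}
L&=\Gamma_0\Gamma_1+\Gamma_0^2\Gamma_2\|\sigma\|\Theta,&
\beta_i&=\sqrt L\,\alpha_i\,e^{\max\{\lambda,\lambda/2\}(t_k-\tau_i)},\qquad D=\sum_{i\in\mathcal I_k}\beta_i,\\
Z&=\Gamma_0\|\sigma\|T+\bar x+\eta,&
\Delta&=\bigl((\Gamma_1^2+\Gamma_0\Gamma_2)Z+\Gamma_0^2\Gamma_2\|\sigma\|\Theta\bigr)/L,
\end{align*}
and
\begin{equation}\label{eq:H}
H_{ii'}=\min\bigl\{\beta_i\beta_{i'},\ \|Q_{ii'}\|+\Delta\beta_i\beta_{i'}\bigr\}.
\end{equation}

\begin{lemma}[Derivative bounds]\label{lem:deriv}
For $i\le i'$ in $\mathcal I_k$, let $\varphi_{ii'}$ be the angle between $a_i^k$ and $a_{i'}^k$. On $\mathcal U_k$,
\begin{enumerate}
\item $\|\partial_iF_k-a_i^k\|\le\Gamma_1Z\alpha_ie^{\lambda(t_k-\tau_i)}$,
\item $\|\partial_i\partial_{i'}F_k\|\le H_{ii'}$,
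\item $\|Q_{ii'}\|\le\Gamma_1e^{2\bar MT}\alpha_{i'}\|a_i^k\|\sin\varphi_{ii'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_l=\Psi_l(I+hW'(y_l)[\,\cdot\,]w^l)$ be the Jacobian of a step. Put $V_{k,l}=V_{k-1}\cdots V_l$ and $\Pi_{k,l}=V_{k,l+1}\Psi_l$. Both $V_l$ and $\Psi_l$ have norm at most $e^{\lambda h}$, and they differ by at most $h\Gamma_1\|\sigma\|e^{\lambda h}$. Hence $V_{k,l}$, $\Pi_{k,l}$ and $\Psi_{k,l}$ have norm at most $e^{\lambda(t_k-t_l)}$, and telescoping gives
\begin{equation}\label{eq:tele}
\|V_{k,l}-\Psi_{k,l}\|,\ \|\Pi_{k,l}-\Psi_{k,l}\|\le\Gamma_1\|\sigma\|(t_k-t_l)e^{\lambda(t_k-t_l)}.
\end{equation}

\emph{Item 1.} We have $\partial_iy_k=V_{k,0}g^{(i)}$ for an initial index and $\partial_iy_k=\alpha_i\Pi_{k,l}W_j(y_l)$ for $i=(l,j)$. With $\|W_j(y_l)-W_j(0)\|\le\Gamma_1(\bar x+\eta)$, we obtain in both cases
\begin{equation}\label{eq:first}
\begin{aligned}
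\|\partial_iy_k\|&\le\Gamma_0\alpha_ie^{\lambda(t_k-\tau_i)},\\
\|\partial_iy_k-a_i^k\|&\le\Gamma_1\bigl(\Gamma_0\|\sigma\|(t_k-\tau_i)+\bar x+\eta\bigr)\alpha_ie^{\lambda(t_k-\tau_i)}.
\end{aligned}
\end{equation}

\emph{Item 2.} Differentiating~\eqref{eq:disc} twice and solving the resulting linear recursion gives, for $i'=(l,j)$,
\begin{equation}\label{eq:second}
\partial_i\partial_{i'}y_k=\alpha_{i'}\Pi_{k,l}W_j'(y_l)\,\partial_iy_l
+h\sum_{l'<k}\Pi_{k,l'}W''(y_{l'})[\partial_iy_{l'},\partial_{i'}y_{l'}]\,w^{l'} .
\end{equation}
The first term has no counterpart with $i$ and $i'$ exchanged, because the state at time $\tau_i$ does not depend on $\zeta_{i'}$. If $i'$ is initial, only the sum is present.

Put $E=\alpha_i\alpha_{i'}e^{\lambda(t_k-\tau_i)}$. By~\eqref{eq:first}, the first term has norm at most $\Gamma_0\Gamma_1E$. The summands with $t_{l'}<\tau_{i'}$ vanish, so the sum contributes at most
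\[
\Gamma_0^2\Gamma_2\|\sigma\|E\;h\sum_{\tau_{i'}\le t_{l'}<t_k}e^{\lambda(t_{l'}-\tau_{i'})}\le\Gamma_0^2\Gamma_2\|\sigma\|\Theta E.
\]
The total is at most $LE$. Moreover $LE\le\beta_i\beta_{i'}$. This is immediate for $\lambda\ge0$, and for $\lambda<0$ it follows from $t_k-\tau_i\ge t_k-\tau_{i'}$.

For the other bound in~\eqref{eq:H}, replace in the first term of~\eqref{eq:second} successively $\Pi_{k,l}$ by $\Psi_{k,l}$, $W_j'(y_l)$ by $W_j'(0)$, and $\partial_iy_l$ by $a_i^l$. The result is $Q_{ii'}$. By~\eqref{eq:tele} and~\eqref{eq:first}, the three changes are at most $E$ times
\[
\Gamma_0\Gamma_1^2\|\sigma\|(t_k-t_l),\qquad
\Gamma_0\Gamma_2(\bar x+\eta),\qquad
\Gamma_1^2\bigl(\Gamma_0\|\sigma\|(t_l-\tau_i)+\bar x+\eta\bigr).
\]
Adding the bound on the sum gives $\|\partial_i\partial_{i'}y_k-Q_{ii'}\|\le\Delta LE\le\Delta\beta_i\beta_{i'}$.

\emph{Item 3.} We may assume $i'=(l,j)$. The vector $\Psi_{k,l}^{-1}a_{i'}^k$ is a multiple of $W_j(0)$, and $\Psi_{k,l}^{-1}a_i^k=a_i^l$ unless $i$ is a pair of the same step, in which case $Q_{ii'}=0$. By~\eqref{eq:skew}, for every scalar $c$,
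\[
W_j'(0)\,a_i^l=W_j'(0)\Psi_{k,l}^{-1}(a_i^k-c\,a_{i'}^k).
\]
Minimize over $c$ and use $\|\Psi_{k,l}^{\pm1}\|\le e^{\bar MT}$.
\end{proof}

\subsection{Tube Computation}

For $S\subseteq\mathcal I_k$, let $H(S)=\sum_{i,i'\in S}H_{ii'}$. Algorithm~\ref{alg} maintains a face of the cube with center $\zeta^\mu$ and free coordinates $S_\mu$.

\begin{algorithm}[ht]
\caption{Support bounds on step $k$}\label{alg}
\begin{algorithmic}[1]
\Require direction $\ell$, number $m\ge0$ of refinement passes
\Ensure lower bound $\check\rho_k(\ell)$ and upper bound $\hat\rho_k(\ell)$
\State $S_0\gets\mathcal I_k$, \ $\zeta^0\gets0$
\For{$\mu=0,\dots,m$}
\State $s_i^\mu\gets\ell^\top\partial_iF_k(\zeta^\mu)$ for $i\in S_\mu$
\State $U_\mu\gets\ell^\top F_k(\zeta^\mu)+\sum_{i\in S_\mu}|s_i^\mu|+\frac12H(S_\mu)$
\State $S_{\mu+1}\gets\{i\in S_\mu:|s_i^\mu|\le\sum_{i'\in S_\mu}H_{ii'}\}$
\State $\zeta^{\mu+1}\gets\zeta^\mu+\sum_{i\in S_\mu\setminus S_{\mu+1}}\sgn(s_i^\mu)\,e_i$
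\EndFor
\State $\hat\rho_k(\ell)\gets\min_{\mu\le m}U_\mu+\eta$, \quad $\check\rho_k(\ell)\gets\max_{\mu\le m}\bigl(U_\mu-H(S_\mu)\bigr)-\eta$
\end{algorithmic}
\end{algorithm}

The tube is
\begin{equation}\label{eq:tube}
\hat{\mathcal R}_{[k]}=\{x:\ell^\top x\le\hat\rho_k(\ell)\text{ for all directions }\ell\}.
\end{equation}
Directions are evaluated on demand, and any finite selection gives a polyhedron that contains~\eqref{eq:tube}. A pass consists of a forward sweep of~\eqref{eq:disc}, a backward sweep for the gradient, and sums of entries of $H$. With $p=p_0+n_uN$, one call costs $O((m+1)p^2)$ operations on matrices of the size of the model.

\begin{lemma}[One pass]\label{lem:pass}
Let $\rho^*$ be the maximum of $\ell^\top F_k$ on $\mathcal U_k$. Then $U_\mu-H(S_\mu)\le\rho^*\le U_\mu$ for every $\mu$.
\end{lemma}

\begin{proof}
The face $\mathcal F_\mu=\{\zeta\in\mathcal U_k:\zeta_i=\zeta_i^\mu\text{ for }i\notin S_\mu\}$ contains all maximizers. This is clear for $\mu=0$. On $\mathcal F_\mu$, Lemma~\ref{lem:deriv} gives $|\ell^\top\partial_iF_k-s_i^\mu|\le\sum_{i'\in S_\mu}H_{ii'}$. For $i\in S_\mu\setminus S_{\mu+1}$, this derivative therefore has the strict sign of $s_i^\mu$ on the whole face. A maximizer must then have $\zeta_i=\sgn s_i^\mu$, which completes the induction.

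For $\zeta\in\mathcal F_\mu$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Bigl\|F_k(\zeta)-F_k(\zeta^\mu)-\sum_{i\in S_\mu}\zeta_i\,\partial_iF_k(\zeta^\mu)\Bigr\|\le\tfrac12H(S_\mu).
\end{equation}
A maximizer yields the upper bound, and the point with $\zeta_i=\sgn s_i^\mu$ on $S_\mu$ yields the lower bound.
\end{proof}

The next lemma is the central step. It says that as long as the bound protrudes from a ball that contains the image of the cube, the face shrinks. The algorithm does not need to know this ball.

\begin{lemma}[Contraction]\label{lem:contract}
Let $P\in\R^{d\times n}$ with $d\ge2$ have orthonormal rows, and let $PF_k(\mathcal U_k)\subseteq\Ball(z,r)$. For $0<\gamma<1$, define $b\ge0$ by
\begin{equation}\label{eq:b}
b^2=4D^2+\frac{4r+2D^2}{c_{d-1}^2\,\gamma}.
\end{equation}
Call $i$ weak if $\|P\partial_iF_k(\zeta)\|<b\beta_i$ for some $\zeta\in\mathcal U_k$, and let $\nu$ be the sum of $\beta_i$ over the weak indices. Then, for every direction $\ell\in\R^d$,
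\[
\hat\rho_k(P^\top\ell)\le\ell^\top z+r+\eta+\Bigl(\gamma^mD+\frac{2\nu}{1-\gamma}\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
We may assume $D>0$ and $U_\mu>\ell^\top z+r$ for all $\mu\le m$, since the claim is otherwise immediate. Let $D_\mu=\sum_{i\in S_\mu}\beta_i$, so that $H(S_\mu)\le D_\mu^2$. Fix $\mu<m$ and put
\[
y=PF_k(\zeta^{\mu+1})-z,\qquad v_i=P\partial_iF_k(\zeta^{\mu+1}),\qquad r'=r+\tfrac12D_{\mu+1}^2 .
\]
We estimate the signed sums of the $v_i$, $i\in S_{\mu+1}$, from both sides.

For $i\in S_{\mu+1}$ we have $|s_i^\mu|\le\beta_iD_\mu$. The center moves by one unit in each coordinate of $S_\mu\setminus S_{\mu+1}$, which changes this slope by at most $\beta_i(D_\mu-D_{\mu+1})$. Thus
\begin{equation}\label{eq:slope}
|\ell^\top v_i|=|s_i^{\mu+1}|\le\beta_i(2D_\mu-D_{\mu+1}).
\end{equation}
Inserting this into $U_{\mu+1}>\ell^\top z+r$ gives $\|y\|\ge\ell^\top y>r'-2D_\mu D_{\mu+1}$.

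Let $v=\sum_{i\in S_{\mu+1}}\pm v_i$ with arbitrary signs. Apply~\eqref{eq:taylor} at the two opposite vertices of $\mathcal F_{\mu+1}$ that these signs determine. This gives $\|y+v\|\le r'$ and $\|y-v\|\le r'$. By the parallelogram law, $\|y\|^2+\|v\|^2\le r'^2$, and so
\begin{equation}\label{eq:upper}
\|v\|^2\le2r'(r'-\|y\|)\le(4r+2D^2)D_\mu D_{\mu+1}.
\end{equation}

If $i\in S_{\mu+1}$ is not weak, then by~\eqref{eq:slope} the component of $v_i$ orthogonal to $\ell$ has norm at least $\beta_i\sqrt{b^2-4D^2}$. Averaging over the unit vectors orthogonal to $\ell$ shows that one of them, $\ell_\perp$, satisfies
\[
\sum_{i\in S_{\mu+1}}|\ell_\perp^\top v_i|\ge c_{d-1}\sqrt{b^2-4D^2}\,(D_{\mu+1}-\nu)_+ .
\]
Choose the signs in $v$ so that $\ell_\perp^\top v$ equals the left side. Then~\eqref{eq:b} and~\eqref{eq:upper} give
\[
(D_{\mu+1}-\nu)_+^2\le\gamma D_\mu D_{\mu+1}.
\]
If $D_{\mu+1}>\nu$, expanding the square and dividing by $D_{\mu+1}$ gives $D_{\mu+1}\le\gamma D_\mu+2\nu$. Otherwise this inequality is trivial. Hence $D_m\le\gamma^mD+2\nu/(1-\gamma)$, and Lemma~\ref{lem:pass} gives $U_m\le\ell^\top z+r+D_m^2$.
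\end{proof}

To pass from balls to directions, we adapt the area comparison for rolling balls in~\cite{schuett} to enclosing balls.

\begin{lemma}[Supporting balls]\label{lem:balls}
Let $\mathcal A\subseteq\Ball(0,\varrho)\subset\R^n$ be nonempty and compact, and let $r>\varrho$. There is a compact set $\Omega$ of directions with $\Pr(\Omega)\ge(1-\varrho/r)^{n-1}$ such that each $\ell\in\Omega$ admits a center $z$ with $\mathcal A\subseteq\Ball(z,r)$ and $\ell^\top z+r=\rho_{\mathcal A}(\ell)$.
\end{lemma}

\begin{proof}
The set $\mathcal C=\{z:\mathcal A\subseteq\Ball(z,r)\}$ is compact and convex and contains $\Ball(0,r-\varrho)$. The pairs $(z,\ell)$ with $z\in\mathcal C$, $\|\ell\|=1$ and $z+r\ell\in\mathcal A$ form a compact set. Let $\Omega$ consist of their directions. Every boundary point of $\mathcal C$ occurs in a pair, since its largest distance to a point of $\mathcal A$ is $r$.

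For two pairs, square and add the inequalities $\|z+r\ell-z'\|\le r$ and $\|z'+r\ell'-z\|\le r$. This gives $\|z-z'\|^2\le r(\ell'-\ell)^\top(z-z')$. So $z$ is an $r$-Lipschitz function of $\ell\in\Omega$ whose image contains $\partial\mathcal C$. The nearest-point projection onto $\Ball(0,r-\varrho)$ is $1$-Lipschitz and maps $\partial\mathcal C$ onto the sphere of that radius. Comparing $(n-1)$-dimensional areas gives $r^{n-1}\Pr(\Omega)\ge(r-\varrho)^{n-1}$.
\end{proof}

In the main theorem, all constants, including those in $O(\cdot)$, depend only on $n$, $T$, $\bar M$, $\mathcal E$, $\Gamma_0,\Gamma_1,\Gamma_2$ and $\min_j\|W_j(0)\|$. They do not depend on $h$, on $m$, or on the shapes of the disturbance box and the initial zonotope.

\begin{theorem}[Soundness and tightness]\label{thm:main}
Consider~\eqref{eq:loop} with~\eqref{eq:skew}, and let $0\le k<N$ and $t\in[t_k,t_{k+1}]$.
\begin{enumerate}
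\item Under~\eqref{eq:E}, $\check\rho_k(\ell)\le\rho_t(\ell)\le\hat\rho_k(\ell)$ for every direction. In particular, $\mathcal R(t)\subseteq\hat{\mathcal R}_{[k]}$.
\end{enumerate}
There are $\eps_0,r_0,C>0$ with $C(r_0+\eps_0)\le\frac12$ such that, for $\eps\le\eps_0$, condition~\eqref{eq:E} and the following statements hold.
\begin{enumerate}\setcounter{enumi}{1}
\item If $\mathcal R(t)\subseteq\Ball(z,r)$ with $r\le r_0$, then, for every direction,
\[
\hat\rho_k(\ell)\le\ell^\top z+r+O\bigl(\eps^2\,(C(r+\eps))^{2m}+h\eps\bigr).
\]
\item There is a set $\Omega_t$ of directions, independent of $h$ and $m$, with $\Pr(\Omega_t)\ge1-O(\eps)$ and
\[
\hat\rho_k(\ell)-\rho_t(\ell)=O(4^{-m}\eps^2+h\eps)\qquad\text{for }\ell\in\Omega_t.
\]
\item For $m\ge1$,
\[
\mathbb E\bigl[\hat\rho_k(\ell)-\check\rho_k(\ell)\bigr]=O(\eps^4+h\eps).
\]
In particular, the mean width of $\hat{\mathcal R}_{[k]}$ exceeds that of $\mathcal R(t)$ by $O(\eps^4+h\eps)$.
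\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1} follows from Lemmas~\ref{lem:disc} and~\ref{lem:pass}.

For $\eps\le1$, the quantities $\bar x$, $Z$, $\Delta$, $D$ and $\sum_i\alpha_i$ are $O(\eps)$. Also $\eta=O(h\eps)$ and $h\le T$. Lemma~\ref{lem:apriori} thus gives~\eqref{eq:E} for small $\eps$. Since $L\ge\Gamma_0\Gamma_1$ and $\|\Psi_{k,l}^{\pm1}\|\le e^{\bar MT}$, the ratios $\beta_i/\alpha_i$ and $\|a_i^k\|/\alpha_i$ lie between two positive constants. By item~1 of Lemma~\ref{lem:deriv}, there is a constant $b_0>0$ such that, for small $\eps$,
\begin{equation}\label{eq:strong}
\|\partial_iF_k\|\ge b_0\beta_i\quad\text{on }\mathcal U_k\text{ for all }i,\qquad 8D^2\le b_0^2 .
\end{equation}

\emph{Item 2.} By Lemma~\ref{lem:disc}, $F_k(\mathcal U_k)\subseteq\Ball(z,r+\eta)$. Choose $C$ such that
\[
4(r+\eta)+2D^2\le\tfrac12\,b_0^2\,c_{n-1}^2\,C(r+\eps)
\]
for all $r\ge0$ and small $\eps$. Put $r_0=1/(4C)$, and take $\eps_0\le r_0$ so small that also $\bar x<r_0$. Apply Lemma~\ref{lem:contract} with $P=I$, radius $r+\eta$ and $\gamma=C(r+\eps)\le\frac12$. Then $b\le b_0$, so no index is weak by~\eqref{eq:strong}. We obtain $\hat\rho_k(\ell)\le\ell^\top z+r+2\eta+\gamma^{2m}D^2$.

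\emph{Item 3.} Apply Lemma~\ref{lem:balls} to the closure of $\mathcal R(t)$ with $\varrho=\bar x$ and $r=r_0$. The resulting set $\Omega_t$ has probability at least $1-(n-1)\bar x/r_0$. For $\ell\in\Omega_t$, apply item~2 to the ball that belongs to $\ell$.

\emph{Item 4.} By construction, $\hat\rho_k-\check\rho_k\le H(S_1)+2\eta$. If $i\in S_1$, then $|\ell^\top\partial_iF_k(0)|\le\beta_iD$. By item~1 of Lemma~\ref{lem:deriv}, this implies
\begin{equation}\label{eq:slab}
|\ell^\top a_i^k|\le s\|a_i^k\|
\end{equation}
for one number $s=O(\eps)$ that does not depend on $i$ or $\ell$.

Generate $\ell$ by normalizing a uniform point of the unit ball. If $\ell$ satisfies~\eqref{eq:slab}, so does that point. One such slab cuts a volume $O(s)$ out of the ball. The slabs of two nonparallel generators meet their common plane in a parallelogram of area $4s^2/\sin\varphi_{ii'}$, so together they cut out a volume $O(s^2/\sin\varphi_{ii'})$. Therefore, for all $i,i'$,
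\[
\Pr(i,i'\in S_1)=O(\eps),\qquad \Pr(i,i'\in S_1)\sin\varphi_{ii'}=O(\eps^2).
\]
By~\eqref{eq:H} and item~3 of Lemma~\ref{lem:deriv}, $H_{ii'}=O\bigl(\alpha_i\alpha_{i'}(\sin\varphi_{ii'}+\eps)\bigr)$. Consequently,
\[
\mathbb E\,H(S_1)=\sum_{i,i'}H_{ii'}\Pr(i,i'\in S_1)=O(\eps^2)\Bigl(\sum_i\alpha_i\Bigr)^2=O(\eps^4).
\]
The claim on the mean width follows because the support function of~\eqref{eq:tube} is at most $\hat\rho_k$.
\end{proof}

Intersecting~\eqref{eq:tube} with the tube of~\cite{huang} preserves soundness and can only reduce the excess. The combined tube is therefore never larger than theirs, whether or not $\eps$ is small.

On $SO(3)$, the worst attitude error is $\theta^*(t)=\sup_{x\in\mathcal R(t)}\|x\|\le\bar x$. Items~1 and~2 with $z=0$ and $r=\theta^*(t)$ give
\begin{equation}\label{eq:attitude}
\theta^*(t)\le\sup_\ell\hat\rho_k(\ell)\le\theta^*(t)+O(\gamma^{2m}\eps^2+h\eps),\qquad \gamma\le\tfrac12,\quad\gamma=O(\eps).
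\end{equation}
Each pass thus gains two orders in $\eps$. As in~\cite{huang}, the supremum can be replaced by the maximum over the centers of a cover by caps of angular radius $\vartheta\le\pi/3$, divided by $\cos\vartheta$. This takes $O(\vartheta^{-2})$ directions and adds $O(\vartheta^2\eps)$.

Only item~4 uses the second identity in~\eqref{eq:skew}. If~\eqref{eq:H} is replaced by $H_{ii'}=\beta_i\beta_{i'}$, the sums factor and a call costs $O((m+1)p)$ matrix operations. The same proof then gives items~1 to~3 unchanged, and item~4 with $\eps^3$ in place of $\eps^4$.

\subsection{Parts of the Error and Long Horizons}

On larger groups, attitude and position are parts $Px$ of the error. A generator can vanish under $P$, so weak indices may occur. We do not prove convergence to the exact value in this case, but we do obtain an order above two. Let $\Phi(t,s)$ be the transition matrix of $M$.

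\begin{proposition}[Parts]\label{prop:parts}
Let $P\in\R^{d\times n}$ with $d\ge2$ have orthonormal rows, and let $t\in[t_k,t_{k+1}]$. Suppose that there are $C_0,\kappa\ge1$ such that $\|P\Phi(t,0)g^{(i)}\|\ge\|g^{(i)}\|/C_0$ for all $i$ and
\begin{equation}\label{eq:visible}
\operatorname{meas}\{s\in[0,t]:\|P\Phi(t,s)W_j(0)\|\le a\}\le C_0\,a^{1/\kappa}
\end{equation}
for all $a>0$ and all $j$ with $\sigma_j>0$. Then, for small $\eps$ and $h\le\sqrt\eps$,
\[
\sup_\ell\hat\rho_k(P^\top\ell)\le\sup_{x\in\mathcal R(t)}\|Px\|+O\bigl(\eps^{2+1/\kappa}+4^{-m}\eps^2+h\eps\bigr).
\]
The constants and the threshold for $\eps$ also depend on $C_0$ and $\kappa$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:contract} with $z=0$, $r=\sup_{\mathcal R(t)}\|Px\|+\eta=O(\eps)$ and $\gamma=\frac12$. Then $b=O(\sqrt\eps)$, and by item~1 of Lemma~\ref{lem:deriv} a weak index has $\|Pa_i^k\|=O(\sqrt\eps)\,\alpha_i$.

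Both $\Psi_l$ and $\Phi(t_{l+1},t_l)$ equal $I+hM_l+O(h^2)$. Hence $\Psi_{k,l}=\Phi(t,s)+O(h)$ for $s\in[t_l,t_{l+1}]$. It follows that no initial index is weak for small $\eps$. For a weak pair $(l,j)$, we get $\|P\Phi(t,s)W_j(0)\|=O(\sqrt\eps)$ on the whole step $l$. By~\eqref{eq:visible}, these steps have total length $O(\eps^{1/(2\kappa)})$ for each $j$. Thus $\nu=O(\eps^{1+1/(2\kappa)})$.
\end{proof}

If $M$ is real analytic on $[0,t]$, then~\eqref{eq:visible} holds unless one of the responses $s\mapsto P\Phi(t,s)W_j(0)$ vanishes identically. One can take for $\kappa$ the largest order of their zeros, or $1$ if there are none. Simple zeros give third order.

The constants of Theorem~\ref{thm:main} can grow exponentially with $T$. For contracting loops, an order above two survives on all horizons.

\begin{proposition}[Long horizons]\label{prop:long}
Suppose $\lambda_1\|x\|^2\le x^\top M(t)x\le\lambda_0\|x\|^2$ with $\lambda_1\le\lambda_0<0$, and put $\chi=\lambda_0/(2\lambda_1-\lambda_0)\in(0,1]$. For $h\le1$, small $\eps$ and $t\in[t_k,t_{k+1}]$, condition~\eqref{eq:E} holds and
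\[
\sup_\ell\hat\rho_k(\ell)\le\sup_{x\in\mathcal R(t)}\|x\|+O\bigl(\eps^{2+\chi}+4^{-m}\eps^2+h\eps\bigr).
\]
The constants and the threshold for $\eps$ depend on $\lambda_0,\lambda_1$ but not on $T$.
\end{proposition}

\begin{proof}
For small $\eps$ we have $\lambda\le\lambda_0/2$. Geometric sums give $\Theta,L=O(1)$, $\bar x,D=O(\eps)$ and $\eta=O(h\eps)$, uniformly in $T$. Lemma~\ref{lem:apriori} gives~\eqref{eq:E}.

Since $1-a\ge e^{-2a}$ for $0\le a\le\frac12$, the singular values of $V_l$ and $\Psi_l$ are at least $e^{(\lambda_1-2\Gamma_1\|\sigma\|)h}$. Also $\|W_j(y_l)\|\ge\frac12\|W_j(0)\|$. So, with a constant $c>0$,
\[
\|\partial_iF_k\|\ge c\,\beta_i\exp\bigl(-(\lambda_0/2-\lambda_1+O(\eps))(t_k-\tau_i)\bigr).
\]
Use Lemma~\ref{lem:contract} as in the previous proof with $P=I$, so that $b=O(\sqrt\eps)$. Because $\eps\ln(1/\eps)$ is bounded, every weak index satisfies
\[
t_k-\tau_i\ge\frac{\ln(1/\eps)}{\lambda_0-2\lambda_1}-O(1).
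\]
Summing $\beta_i=\sqrt L\,\alpha_ie^{\lambda(t_k-\tau_i)/2}$ over these indices gives $\nu=O(\eps^{1+\chi/2})$.
\end{proof}

On $SO(3)$, the matrix $A(t)$ is skew-symmetric. A gain that is a negative multiple of the identity therefore has $\chi=1$, which gives third order on every horizon.

\section{Examples}

The examples are analytic, and we report no numerical experiments. The first makes the smallness condition explicit. The others show what competing methods cannot achieve.

\subsection{Attitude Error with Explicit Constants}

The attitude benchmark in~\cite{huang} has no feedback and the horizon $T=5$. We consider a system of this kind on $SO(3)$, with $B=I$, $M=-\bar\omega(t)^\wedge$ for an arbitrary bounded measurable body rate, and half-widths $0.01$ for both the disturbance box and the centered initial box. Choose $h$ so that $\eta\le0.001$. We claim that, for $t\in[t_k,t_{k+1}]$,
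\begin{equation}\label{eq:bench}
\theta^*(t)\le\sup_\ell\hat\rho_k(\ell)\le\theta^*(t)+2\eta+0.021\cdot0.81^m .
\end{equation}

Since $\|x^\curlywedge\|=\|x\|$, the series~\eqref{eq:series} and its first two derivatives are majorized by $\psi(s)=2+\frac s2-\frac s2\cot\frac s2$ and its derivatives at $s=\|x\|$. On $\mathcal E=\Ball(0,0.12)$, we can thus take $\Gamma_0=1.07$, $\Gamma_1=0.53$ and $\Gamma_2=0.17$. With $\lambda_0=0$ and $\bar x_0=0.01\sqrt3$,
\[
\bar x\le0.111,\quad \lambda T\le0.0462,\quad L\le0.585,\quad \beta_i^2\le0.643\,\alpha_i^2,\quad \sum_i\alpha_i\le0.179,\quad D^2\le0.021 .
\]
Lemma~\ref{lem:apriori} gives~\eqref{eq:E}. The matrices $\Psi_l$ are orthogonal. The matrix $J_r(x)$ is an average of rotations, so $\|W_j(x)\|\ge1$. Hence $\|\partial_iF_k\|\ge(1-h\lambda)^N\alpha_i\ge0.953\,\alpha_i$, and $\|\partial_iF_k\|^2\ge1.41\,\beta_i^2$.

The identity $x^\top J_r^{-1}(x)=x^\top$ gives $\frac d{dt}\|x\|\le\|\sigma\|$, and so $r=\theta^*(t)+\eta\le0.105$. For $\gamma=0.9$, equation~\eqref{eq:b} yields
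\[
b^2\le0.084+\frac{\pi^2}4\cdot\frac{0.462}{0.9}<1.36 .
\]
No index is weak, and Lemma~\ref{lem:contract} proves~\eqref{eq:bench}.

\subsection{Comparison with Zonotopes}

Take $SO(3)$ with $M=0$, $B=I$ and $T=1$. From here on, $\eps$ denotes a half-width, which is proportional to the size of the uncertainty in each example.

\begin{proposition}[Second-order excess]\label{prop:lower}
Let $\eps$ be small.
\begin{enumerate}
\item Let $\mathcal X_0=\{0\}$ and $\sigma=\eps(1,1,1)$. For every step size with which Algorithm~1 of~\cite{huang} reaches $T$, its attitude bound is at least $\theta^*(1)+\frac{\sqrt3}2\eps^2$.
\item Let $\mathcal X_0=[-\eps,\eps]e_1$ and $\sigma=\eps e_2$. The mean width of every bounded centrally symmetric set that contains $\mathcal R(1)$ exceeds that of $\mathcal R(1)$ by at least $\frac12\eps^2-O(\eps^3)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Item 1.} As above, $\theta^*(1)\le\sqrt3\,\eps$. We use the notation of~\cite{huang}, with the vector of ones $\mathbf 1$. Step $k$ of that algorithm adds a box with half-widths at least $h\sigma+h\bar\Lambda R_k$, where $\bar\Lambda=\frac\eps2(\mathbf 1\mathbf 1^\top-I)$. Its a priori box has half-widths $R_k\ge r_k+h\sigma\ge t_{k+1}\eps\mathbf 1$. Order reduction only enlarges the sets. The final zonotope therefore contains the cube with half-width $\eps+\eps^2h\sum_{k<N}t_{k+1}\ge\eps+\eps^2/2$.

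\emph{Item 2.} The reachable group elements are $\Exp(\eps ae_1)\Exp(\eps a'e_2)$ with $a,a'\in[-1,1]$. By the Baker--Campbell--Hausdorff formula, their coordinates are $(\eps a,\eps a',\frac12\eps^2aa')+O(\eps^3)$. If $|\ell_1|,|\ell_2|\ge\eps$, it follows that
\[
\rho_1(\ell)=\eps(|\ell_1|+|\ell_2|)+\tfrac12\eps^2\ell_3\sgn(\ell_1\ell_2)+O(\eps^3).
\]
The other directions have probability $O(\eps)$, and there the formula holds with error $O(\eps^2)$. For $\Xi(\ell)=\sgn(\ell_1\ell_2\ell_3)$, we obtain $\mathbb E[\Xi\rho_1]=\frac14\eps^2+O(\eps^3)$.

The support function of a centrally symmetric set $\mathcal Z$ is the sum of a linear and an even function, and both are orthogonal to $\Xi$. If $\mathcal Z\supseteq\mathcal R(1)$, then
\[
\mathbb E[\rho_{\mathcal Z}-\rho_1]\ge\mathbb E[\Xi(\rho_1-\rho_{\mathcal Z})]=\tfrac14\eps^2+O(\eps^3).\qedhere
\]
\end{proof}

In both examples, Algorithm~\ref{alg} with $m=1$ and $h\le\eps^3$ has excess $O(\eps^4)$ in the respective quantity.

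\subsection{A Prescribed Direction}

In an exceptional direction, our general guarantee is only $\hat\rho_k-\check\rho_k\le D^2+2\eta$, which is of second order. In growing dimension, some restriction of this kind is necessary. The following is a version for tracking errors of the hardness result of Kreinovich~\cite{kreinovich}. It makes no claim about a fixed group.

\begin{proposition}[Hardness]\label{prop:hard}
Fix $c,\delta>0$. Consider the closed loops on Heisenberg groups with $M=0$, $B=I$, $T=1$ and $x_c=0$, where all entries of $\sigma$ and of the generators lie in $\{0,\pm\eps\}$. Unless $\mathrm P=\mathrm{NP}$, no algorithm with running time polynomial in $n+p_0$ and $1/\eps$ computes $\rho_1(e_n)$ within $(n+p_0)^c\eps^{2+\delta}$.
\end{proposition}

\begin{proof}
Let $Y$ be the signed edge--vertex incidence matrix of a graph with $q$ edges and $p_0$ vertices, none of them isolated. The Heisenberg algebra $\R^q\times\R^q\times\R$ has the bracket $[(\xi_1,\xi_2,\xi_3),(\xi_1',\xi_2',\xi_3')]=(0,0,\xi_1^\top\xi_2'-\xi_2^\top\xi_1')$, so $J_r^{-1}(x)=I+\frac12x^\curlywedge$. Take $\mathcal X_0=\{(\eps Y\zeta,0,0):\zeta\in[-1,1]^{p_0}\}$ and $\sigma=(0,\eps\mathbf 1,0)$.

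The last coordinate at time $1$ is $\frac\eps2(Y\zeta)^\top\bar w$, where $\bar w$ is the mean of the middle block of $w$. Its maximum is $\frac12\eps^2\max_\zeta\|Y\zeta\|_1$, which is $\eps^2$ times the size of a maximum cut. Choose an integer $1/\eps$ of polynomial size with $(n+p_0)^c\eps^\delta<\frac12$. Rounding then gives the size of a maximum cut, whose computation is NP-hard~\cite{garey}.
\end{proof}

\section{Conclusion}

Repeatedly fixing the disturbance coordinates of known worst-case sign gives a sound continuous-time tube for tracking errors on matrix Lie groups, together with a lower bound in every direction. For a fixed horizon and small uncertainty, and up to the error of the time step, the mean width of the tube is accurate to fourth order. Under the same conditions, its bound on the error norm and its bounds in most directions converge geometrically to the true values. Zonotopes are limited to second order in mean width. Convergence to the exact position bound and tightness for large uncertainty remain open for this method.

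\begin{thebibliography}{99}\small
\bibitem{althoff} M. Althoff, O. Stursberg and M. Buss. Reachability analysis of nonlinear systems with uncertain parameters using conservative linearization. \emph{IEEE CDC}, 2008.
\bibitem{barfoot} T. D. Barfoot. \emph{State Estimation for Robotics}, 2nd ed. Cambridge University Press, 2024.
\bibitem{barrau} A. Barrau and S. Bonnabel. The invariant extended Kalman filter as a stable observer. \emph{IEEE Trans. Automat. Control} 62, 2017.
\bibitem{felgenhauer} U. Felgenhauer. On stability of bang-bang type controls. \emph{SIAM J. Control Optim.} 41, 2003.
\bibitem{garey} M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1, 1976.
\bibitem{girard} A. Girard. Reachability of uncertain linear systems using zonotopes. \emph{HSCC}, 2005.
\bibitem{hansen} E. Hansen. Global optimization using interval analysis: the multi-dimensional case. \emph{Numer. Math.} 34, 1980.
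\bibitem{hc24} A. Harapanahalli and S. Coogan. Efficient reachable sets on Lie groups using Lie algebra monotonicity and tangent intervals. arXiv:2403.16214.
\bibitem{hc25} A. Harapanahalli and S. Coogan. Parametric reachable sets via controlled dynamical embeddings. arXiv:2504.06955.
\bibitem{huang} Y. Huang, P. Xie, Z. Zhang, Z. Zeng and A. Alanwar. Certified zonotopic reachability analysis for trajectory tracking on Lie groups. arXiv:2611.12767.
\bibitem{kochdumper} N. Kochdumper and M. Althoff. Sparse polynomial zonotopes: a novel set representation for reachability analysis. \emph{IEEE Trans. Automat. Control} 66, 2021.
\bibitem{kreinovich} V. Kreinovich. Range estimation is NP-hard for $\eps^2$ accuracy and feasible for $\eps^{2-\delta}$. \emph{Reliable Computing} 8, 481--491, 2002.
\bibitem{krylov} I. A. Krylov and F. L. Chernous'ko. On a method of successive approximations for the solution of problems of optimal control. \emph{Zh. Vychisl. Mat. Mat. Fiz.} 2, 1962.
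\bibitem{leguernic} C. Le Guernic and A. Girard. Reachability analysis of linear systems using support functions. \emph{Nonlinear Anal. Hybrid Syst.} 4, 2010.
\bibitem{lew} T. Lew, R. Bonalli and M. Pavone. Convex hulls of reachable sets. arXiv:2303.17674.
\bibitem{lin} L.-Y. Lin, J. Goppert and I. Hwang. Log-linear dynamic inversion control with provable safety guarantees in Lie groups. \emph{IEEE Trans. Automat. Control} 69, 2024.
\bibitem{makino} K. Makino and M. Berz. Verified global optimization with Taylor model based range bounders. \emph{WSEAS Trans. Computers} 4, 2005.
\bibitem{meyer} P.-J. Meyer, S. Coogan and M. Arcak. Sampled-data reachability analysis using sensitivity and mixed-monotonicity. arXiv:1803.02214.
\bibitem{mitchell} I. M. Mitchell, A. M. Bayen and C. J. Tomlin. A time-dependent Hamilton--Jacobi formulation of reachable sets for continuous dynamic games. \emph{IEEE Trans. Automat. Control} 50, 2005.
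\bibitem{schuett} C. Sch\"utt and E. Werner. The convex floating body. \emph{Math. Scand.} 66, 1990.
\bibitem{weber} A. Weber and G. Reissig. Classical and strong convexity of sublevel sets and application to attainable sets of nonlinear systems. \emph{SIAM J. Control Optim.} 52, 2014.
\bibitem{zhang} B. Zhang, T. Chen, K. Hormann and C. Yap. Bivariate range functions with superior convergence order. arXiv:2604.14400.
\bibitem{zivanovic} S. Zivanovic Gonzalez, P. Collins, L. Geretti, D. Bresolin and T. Villa. Higher order method for differential inclusions. arXiv:2001.11330.
\end{thebibliography}

\end{document}
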